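# REUSE NEEDS MEMORY: HOW MANY COMMANDS MUST BE HELD TO IDENTIFY LATENT ACTIONS IN FINITE REVERSIBLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Holding one unnamed command and executing it again identifies the action operators of a finite, connected, reversible and fully observed system with distinct command effects (Anonymous, 2027). We determine how far this principle extends when the state is hidden. The *memory* of a protocol is the number of unnamed commands it can hold at once. We consider finite deterministic systems with $m\ge3$ commands that are reversible, connected and observable, and whose commands have distinct hidden effects. Suppose every state has at least $m-d$ visibly different successors. We prove that the least memory that identifies all such systems from population data is exactly $d+1$ for $d\le m-3$, and exactly $d$ for $d\in\{m-2,m-1\}$. One command therefore still suffices when effects are always visibly distinct. In the worst case $m-1$ are needed, which amounts to labeling every action in an episode. The lower bounds cover adaptive protocols of any length, even when effects look alike at an arbitrarily small fraction of states. For every $\varepsilon>0$ and infinitely many $m$, we also show that memory $c(\varepsilon)m$ can leave every learner with expected operator error at least $1-\varepsilon$.

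## 1 INTRODUCTION

A latent action should stand for the same command in every state. *Consistency Is Not Identification* (Anonymous, 2027) shows that internal consistency checks cannot ensure this, and that two simple protocols can. One repeats a command, giving the pattern $aa$. The other returns to a command after an interruption, giving $aba$. Neither names a command, and neither holds more than one. That result assumes full observation, and its authors leave partial observation open.

Hidden state creates an ambiguity that longer trials do not remove. Suppose three buttons each advance one of three tokens around a ring, and a camera reports the positions up to a cyclic renaming of the tokens. Whenever all three arrive at the origin, the scene switches between two rooms. In a rival world, two buttons exchange roles in the second room. Within a room, the camera reveals only a cyclic order of the buttons. Comparing the rooms requires carrying that order through the origin, where all buttons look alike. Two held buttons can carry it, but one cannot. With three ring positions, this gives two inequivalent 54-state systems that agree under every protocol holding one command.

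We therefore ask how many commands a protocol must hold. The answer is governed by the number of distinctions between commands that the observation loses at the worst state.

**Contributions.** First, we construct inequivalent systems that no adaptive protocol with insufficient memory can separate (Section 3.1). Their hidden dynamics satisfy all structural hypotheses of the fully observed theorem. Second, we prove matching upper bounds for finite, deterministic, reversible, connected and observable systems. This gives the exact memory for every $m\ge3$ and every $d$ (Theorem 3.3). Third, we show that, for infinitely many $m$, even a small constant accuracy requires memory linear in $m$ (Theorem 4.1).

## 2 Hidden states, protocols and recovery criteria

**Systems.** A system $H$ has a finite state set $S$, maps $h_a\colon S\to S$ indexed by a set $A$ of $m\ge3$ commands, and an observation map $o$ on $S$. Its *valid edges* are the pairs $(z,h_a(z))$. We call $H$ *admissible* if it is

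- *reversible*: every $h_a$ is a permutation;
- *pointwise distinguishable*: $h_a(z)\ne h_b(z)$ whenever $a\ne b$;
- *connected*: the valid-edge graph is connected, and hence strongly connected;
- *observable*: any two distinct states give different observations after some common, possibly empty, command word.

The first three conditions are those of Anonymous (2027, Theorem 3.3). The fourth excludes distinctions that labeled actions could not reveal either.

**Collisions.** Two commands *collide* at $z$ if they give the same next observation. The *defect* of $H$ is

$$\max_{z\in S}\Big(m-\big|\{o(h_a(z)):a\in A\}\big|\Big).$$

It lies between $0$ and $m-1$, and is $0$ for a fully observed admissible system.

**Collectors.** A *collector with memory $r$* has $m$ keys, connected to the commands by a hidden bijection $\sigma\colon[m]\to A$, the *wiring*. An episode starts from an independent uniform state and wiring, and the collector sees the initial observation. In each round:

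1. The collector presses at most one key and sees the resulting observation.
2. It *pins* at most $r$ keys.
3. The commands on the other keys are shuffled uniformly.

Choices may be randomized and may depend on the whole past. The *transcript* records all choices and observations. Episode length and ordinary storage are unrestricted. Memory $0$ gives video of uniformly random commands. Memory $m-1$ fixes the wiring for the whole episode.

**Patterns.** A *pattern* partitions finitely many time steps into blocks, and each block receives an independent uniform command. Its *width* is the largest number of blocks with steps on both sides of a time boundary. Persistence, $aa\cdots a$, and native reuse, $aba$, have width one.

**Proposition 2.1** (Memory equals width). *Two systems have the same observation law under every pattern of width at most $r$ if and only if they have the same transcript law under every collector with memory $r$.*

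**Recovery criteria.** Systems $H$ and $K=(S',(k_a),o')$ are *equivalent* if there are bijections $\varphi\colon S\to S'$ and $\pi\colon A\to A$ with $o'\circ\varphi=o$ and $\varphi\circ h_a=k_{\pi(a)}\circ\varphi$. Memory $r$ *identifies* a class if any two inequivalent members have different transcript laws under some collector with memory $r$. We write $M(m,d)$ for the least memory that identifies the admissible systems with $m$ commands and defect at most $d$.

## 3 What bounded memory identifies

This section gives two obstructions to identification and then shows that they determine the required memory.

### 3.1 Two constructions

Both constructions divide the states into visible *rooms*. Given permutations $\tau_\ell$ of the commands, the *twist* of $H$ is the system with

$$k_a=h_{\tau_\ell(a)}\quad\text{on room }\ell. \tag{1}$$

A twist has the same states, observation map and valid edges as $H$. Relabeling by region also underlies the two-layer example of Anonymous (2027), which native reuse detects. Here the passage between rooms erases the evidence.

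**Holding all but two commands can fail.** Fix a group $\Gamma\le\mathrm{Sym}(A)$, $q\ge m$ and $L\ge2$. Permutations act on $\mathbb Z_q^A$ by $ge_a=e_{g(a)}$, where $e_a$ is a unit vector. The *ring system* has states $(x,\ell)\in\mathbb Z_q^A\times\mathbb Z_L$, with

$$h_a(x,\ell)=\big(x+e_a,\ \ell+\mathbf 1\{x+e_a=0\}\big),\qquad o(x,\ell)=(\Gamma x,\ell). \tag{2}$$

**Proposition 3.1** (Undetectable twists). *Let $\Gamma\le G\le\mathrm{Sym}(A)$. Suppose that, on any set of $r$ commands, each element of $G$ agrees with some element of $\Gamma$. Then all twists of the ring system by elements $\tau_\ell\in G$ are admissible, satisfy the same command relations, and have the same transcript law under every collector with memory $r$. If $\tau_0=\mathrm{id}$ and $\tau_1\notin\Gamma$, the twist is not equivalent to the ring system.*

On any $m-2$ commands, every permutation agrees with an even one. Taking $\Gamma=\mathrm{Alt}(A)$ therefore defeats memory $m-2$. The introductory example is the case $m=q=3$, $L=2$.

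**Holding as many commands as the defect can fail.** Let $1\le d\le m-3$, $\nu=m-d-1\ge2$ and $q\ge d+2$. The commands are $C=\{1,\dots,d+1\}$ and $b_j$ for $j\in\mathbb Z_\nu$. The *masked system* has states

$$(x,\ell,\beta,\gamma)\in\mathbb Z_q^C\times\mathbb Z_2\times\mathbb Z_\nu\times\mathbb Z_\nu .$$

It displays the room $\ell$, the counter $\gamma$ and the multiset of coordinates of $x$. Let $\chi(x)=1$ if $x$ is an even rearrangement of $x^\ast=(1,\dots,d+1)$, and $\chi(x)=0$ otherwise. For $c\in C$, set

$$
\begin{aligned}
h_c(x,\ell,\beta,\gamma)&=(x+e_c,\ \ell,\ \beta+\chi(x),\ \gamma),\\
h_{b_j}(x,\ell,\beta,\gamma)&=
\begin{cases}
(x,\ \ell,\ \beta,\ \gamma+j),&x\ne0,\\
(0,\ \ell+1,\ \gamma,\ \beta+j),&x=0.
\end{cases}
\end{aligned}\tag{3}
$$

**Proposition 3.2** (One additional command is needed). *The masked system and its twist by a transposition of $C$ in room $1$ are admissible, inequivalent and have defect at most $d$. They have the same transcript law under every collector with memory $d$.*

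The hidden counter $\beta$ responds to the parity of an ordering of $C$, and remembering that parity takes $d$ pins. Reading $\beta$ takes one more, because an unknown $b_j$ masks it with a uniform offset.

### 3.2 The exact memory

**Theorem 3.3** (Memory required for identification). *For every $m\ge3$,*

$$
M(m,d)=
\begin{cases}
d+1,&0\le d\le m-3,\\
d,&d\in\{m-2,\ m-1\}.
\end{cases}
$$

*With memory $M(m,d)$, any two inequivalent members of the class are separated by a nonadaptive collector and an event that has positive probability in one and probability zero in the other.*

*With less memory, for every $\eta>0$, identification fails for a pair that shares its states, observation map and valid edges, and has collisions at no more than an $\eta$ fraction of states.*

For the upper bound, a collector can probe a pinned key and undo the probe by repeating it. It can also leave keys unpinned if their visible effects differ, because later probes can check that the shuffle left them in place. The difficulty is that the colliding keys change after each step. One spare pin lets the collector pass from one collision pattern to the next (Appendices A.2 and A.3).

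**Corollary 3.4** (The two extremes). *Patterns of width one identify admissible systems without collisions, however much of the state is hidden. Identifying all admissible systems with $m\ge3$ commands requires width $m-1$.*

## 4 What bounded memory can approximate

The twists used for exact identification can be as small as one transposition. We next show that the ambiguity can affect almost every command.

Let $K$ be the truth on $(S,o)$, and let an estimate $\widehat K$ consist of $m$ arbitrary maps $\widehat k_a\colon S\to S$. For independent uniform $z$ and $a$, define

$$\varepsilon_{\mathrm{match}}(K,\widehat K)=\min_{\pi,\varphi}\ \Pr\big[o(\widehat k_{\pi(a)}(\varphi(z)))\ne o(k_a(z))\big]. \tag{4}$$

Here $\pi$ is a permutation of $A$, and $\varphi\colon S\to S$ is any map with $o\circ\varphi=o$. Only visible mistakes count, and the estimate receives the best alignment of hidden states. Under full observation, this is the best-matching error of Anonymous (2027).

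**Theorem 4.1** (Nearly total error with linear memory). *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $m$. There is a finite family of admissible $m$-command systems with common states, observation map, valid edges and command relations, and with collisions at no more than an $\varepsilon$ fraction of states. If the truth $K$ is uniform on this family, every learner using collectors with memory at most $cm$ satisfies*

$$\mathbb E\,\varepsilon_{\mathrm{match}}(K,\widehat K)\ge1-\varepsilon,$$

*regardless of the number and length of its episodes.*

The proof takes $\Gamma$ in Proposition 3.1 to be a small linear code that looks unrestricted on any $r$ coordinates (Appendix A.6). The linear order is optimal, since memory $m-1$ identifies exactly.

## 5 Q&As

**Q: Does a low collision rate guarantee that one held command is enough?**

**A:** No. Increasing $q$ makes collisions arbitrarily rare in both constructions, while the transcript laws remain exactly equal. Every route between rooms passes through a state with collisions.

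**Q: Can algebraic checks replace the missing memory?**

**A:** Not in general. The twists in Proposition 3.1 are conjugate as families of hidden operators, so a relation between command words holds in all of them or in none.

## 6 Related work

**Identifying latent actions.** The closest result is Theorem 3.3 of Anonymous (2027), which uses two short patterns of width one under full observation. Corollary 3.4 extends width-one identification to hidden states, using longer patterns, and shows where it stops. Their two-point bound (their Proposition 4.1) guarantees a reuse risk of at most $1/2$ and is applied to data without reuse outcomes. Theorem 4.1 gives operator error approaching one for data that include such outcomes. Lachapelle (2025) assumes that the next observation is a deterministic function of the current one and is injective in the action. Schur (2026) uses demonstrator diversity, with Markov observations and linearly independent action effects. Neither covers hidden state together with collisions. We know of no earlier tight bound on the number of commands a protocol must hold.

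**Inferring automata.** Moore (1956) studies the identification of finite machines by experiments, and Rivest & Schapire (1994) give an inference algorithm for permutation automata. Both use named inputs. The first step of Lemma A.2 is the classical uniqueness argument for minimal machines.

**Pebbles and local symmetry.** Hiding a parity twist from an observer with few pebbles is the idea of Cai, Fürer & Immerman (1992). Proposition 2.1 is analogous to the correspondence between pebble games and bounded-pathwidth homomorphism counts of Montacute & Shah (2022). The hypothesis of Proposition 3.1 says that $G$ lies in the $r$-closure of $\Gamma$ (Wielandt, 1969), and the mask in Equation 3 is a one-time pad. Our constructions realize these ideas in reversible, observable dynamics and attain the exact memory threshold.

## 7 Conclusion

For admissible systems, the memory needed for identification equals the defect or exceeds it by one, and Theorem 3.3 says which. Reusing a single command remains sufficient when all effects are visibly distinct. When all commands can look alike, even rarely, the worst case requires a protocol that tracks every one of them.

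**What to report.** An identification claim based on replay should state how many commands the protocol holds and what it assumes about collisions at the worst state. An average collision rate does not supply that assumption.

**Limitations.** The results concern finite deterministic systems. The upper bounds use long trials and rare events, and give no useful sample bound. The lower bounds use uniform starts and uniform rewiring, and their state counts are at least exponential in the memory they defeat. We do not know whether admissible examples of polynomial size exist.

# A PROOFS

Appendix A.1 relates patterns to collectors. Appendices A.2 and A.3 prove the upper bounds in Theorem 3.3, and Appendices A.4 and A.5 prove its lower bounds. Appendix A.6 proves Theorem 4.1.

A *configuration* is a pair $(z,\sigma)$ of a state and a wiring. The probability of a transcript has two factors. One is the probability of the collector's choices given their histories, which does not depend on the system. The other is the probability of the observations with those choices held fixed. To compare transcript laws, it therefore suffices to fix the choices.

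### A.1 Proposition 2.1: memory equals width

*Proof.* A collector implements a pattern by choosing a uniform key when a block begins and pinning it until the block ends. Each new command is uniform and independent of the past. Width $r$ requires at most $r$ pins.

Conversely, fix a collector's choices. Let $a_n$ be the command executed in round $n$, omitted if no key is pressed. Let $u_n$ be the tuple of commands pinned in that round, with $u_0$ empty. Given the past, the wiring at the start of round $n$ is uniform subject to $u_{n-1}$. The law of the command word thus has the form

$$\sum_{u_1,u_2,\dots}\ \prod_n\kappa_n(u_{n-1},a_n,u_n),$$

where $\kappa_n$ is set to zero if either tuple has repeated entries.

Each $\kappa_n$ is invariant under $\mathrm{Sym}(A)$, so it depends only on which of its entries are equal. By Möbius inversion on set partitions, it is a linear combination of products of equality indicators. Expand the product and sum over the $u_n$. Each resulting term is a constant times the indicator that the word is constant on the blocks of some partition.

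A block with steps both up to and after round $n$ must be connected through an entry of $u_n$. Distinct blocks use distinct entries, so the partition has width at most $r$. The word law is therefore a linear combination of the word laws of such patterns, with coefficients independent of the system. The same combination gives the observation law. □

### A.2 Checking that a shuffle changed nothing

Fix admissible systems $H,K$ and a memory $r\le m-1$, and put $s=m-r$. Let $\Omega=\Omega_H\sqcup\Omega_K$ be the disjoint union of their configuration sets. We use the following relations on $\Omega$, composed from left to right:

- The *press* $M_i$ applies command $\sigma(i)$ and preserves the wiring.
- The *shuffle* $P_W$ relates $(z,\sigma)$ to every $(z,\sigma\tau)$ with $\tau\in\mathrm{Sym}(W)$, for $W\subseteq[m]$.
- A *test* $[\,\cdot\,]$ is the identity restricted to configurations satisfying a condition. We write $D_v$ for the test that the current observation is $v$.

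A relation is *executable* if it is a product of presses, tests $D_v$ and shuffles with $|W|\ge s$, which begins and ends with a shuffle and has a shuffle between any two presses. Products of executable relations are executable.

Such a product specifies a nonadaptive collector with memory $r$ and an event in its observations. The event has positive probability under $H$ exactly when the relation is nonempty on $\Omega_H$, and likewise for $K$.

Let $f_j(\omega)$ be the observation at $\omega M_j$. We call $f(\omega)=(f_j(\omega))_{j\in[m]}$ the *table* of $\omega$. Since $M_j$ permutes a finite set, $M_j^{-1}$ is a positive power of $M_j$, and

$$[f_j=v]=M_jD_vM_j^{-1}.$$

For $j\notin W$, the idempotent $P_W$ commutes with each factor. Hence $P_W[f_j=v]=[f_j=v]P_W$ is executable whenever $j\notin W$ and $|W|\ge s$.

**Lemma A.1** (Testing a whole table). *Let $J\subseteq[m]$, and let $(u_j)_{j\in J}$ be functions on $\Omega$ with $u_j(z,\sigma\tau)=u_{\tau(j)}(z,\sigma)$ for $\tau\in\mathrm{Sym}(J)$. Suppose $P_W[u_j=v]$ is executable for every $s$-set $W\subseteq J$, every $j\in J\setminus W$ and every $v$. Let $t=(t_j)_{j\in J}$ take at least $s+1$ values, and put $T=[u=t]$. Then $P_WTP_{W'}$ is executable for all $s$-sets $W,W'\subseteq J$ on each of which $t$ is injective.*

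*Proof.* If $t$ is injective on $Y\subseteq J$, a permutation of $Y$ preserves the entry $t_j$ only if it fixes $j$. Thus, for $j\in J$,

$$TP_YT=T,\qquad TP_Y[u_j=t_j]=TP_{Y\setminus j},\qquad [u_j=t_j]P_YT=P_{Y\setminus j}T. \tag{5}$$

*Step 1: a set with one spare key.* Let $t$ be injective on $Y$, with $|Y|=s+1$. For each $j\in J$, the relation $P_Y[u_j=t_j]P_Y$ is executable, because $P_Y=P_YP_W$ for an $s$-set $W\subseteq Y\setminus j$. This relation restricts $P_Y$ to the $\mathrm{Sym}(Y)$-orbits containing a configuration with $u_j=t_j$.

The product over $j\in J$ retains the orbits whose entries outside $Y$ agree with $t$ and whose entries in $Y$ include all $|Y|$ values of $t(Y)$. These are exactly the orbits containing a configuration with $u=t$. The product is therefore $P_YTP_Y$.

*Step 2: one exchange.* For $j,j'\in Y$, Equation 5 gives

$$P_{Y\setminus j}TP_{Y\setminus j'}=P_{Y\setminus j}[u_j=t_j]\,(P_YTP_Y)\,[u_{j'}=t_{j'}]P_{Y\setminus j'},$$

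which is executable. This includes the case $W=W'$ of the lemma, since $W$ can be extended by a key with a new value.

*Step 3: chaining exchanges.* The first identity in Equation 5 lets us compose the relations from Step 2. It remains to connect $W$ to $W'$ by such exchanges. Take $j'\in W'\setminus W$. If $t_{j'}\notin t(W)$, replace any key of $W\setminus W'$ by $j'$. Otherwise $t_{j'}=t_j$ for some $j\in W\setminus W'$. Choose $l$ with $t_l\notin t(W)$, replace $j$ by $l$, and then replace $l$ by $j'$. In either case $|W\cap W'|$ increases. □

### A.3 Upper bounds in Theorem 3.3

A *frame* of a table $t$ is an $s$-set of keys on which $t$ is injective. In each case below, every table $t$ of $H$ has a frame, and we choose a test $E_t$ passed by all configurations with table $t$.

Let $\omega,\tilde\omega\in\Omega_H$ have tables $t,t'$. A *move* from $\omega$ to $\tilde\omega$ is a partial function $X$ on $\Omega$ such that $\omega X=\tilde\omega$, $X=E_tXE_{t'}$, and $P_WXP_{W'}$ is executable for some frames $W$ of $t$ and $W'$ of $t'$.

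**Lemma A.2** (Eliminating rival configurations). *Suppose $H$ and $K$ are inequivalent and the following hold.*

*(F) For every table $t$ of $H$ and all its frames $W,W'$, we have $E_tP_WE_t=E_t$, and $P_WE_tP_{W'}$ is executable.*

*(S) For every $\omega\in\Omega_H$, $\omega'\in\Omega_K$ and key $i$, some move from $\omega$ to $\omega M_i$ either is undefined at $\omega'$ or sends it to $\omega'M_i$.*

*Then some executable relation is nonempty on $\Omega_H$ and empty on $\Omega_K$.*

*Proof.* Any $(z,\sigma)\in\Omega_H$ and $(z',\sigma')\in\Omega_K$ give different observations after some key word. Otherwise, map the state reached from $z$ by each key word to the state reached from $z'$ by that word. Observability makes this map well defined and injective. Strong connectivity makes it total and surjective. It would then be an equivalence, with $\pi=\sigma'\sigma^{-1}$.

By (F), $E_t$ is a move from any configuration of $H$ with table $t$ to itself. Moves also compose. If $X$ ends and $Y$ starts at a configuration with table $t$, then for their respective frames

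$$(P_{W_1}XP_{W_2})(P_{W_2}E_tP_{W_3})(P_{W_3}YP_{W_4})=P_{W_1}XYP_{W_4}.$$

Given $\omega$ and $\omega'$, apply (S) along a distinguishing word, stopping if the image of $\omega'$ becomes undefined. If it survives, append the test $D_v$ for the observation reached in $H$. This gives a move from $\omega$ that is undefined at $\omega'$.

Now start with any move $X$. If it is defined at some $\omega'\in\Omega_K$, extend it by a move undefined at $\omega'X$. Because $X$ is a partial function, its domain in $\Omega_K$ strictly shrinks. Eventually that domain is empty, and $P_WXP_{W'}$ is the required relation. □

**Memory $m-1$ suffices for every defect.** Here $s=1$, and a shuffle of one key is the identity. Taking $E_t$ to be the identity and $X=M_i$ proves (F) and (S).

**Memory $d+1$ suffices for $d\le m-3$.** Every table takes at least $m-d=s+1$ values. Put $E_t=[f=t]$. Lemma A.1 with $J=[m]$, together with Equation 5, proves (F). For (S), let $t,t'$ be the tables of $\omega$ and $\omega M_i$.

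*Case 1: the pairs $(t_j,t'_j)$ with $j\ne i$ take at least $s+1$ values.* Define $g_j(\xi)=f_j(\xi M_i)$ for $\xi\in\Omega$. Then $[g_j=v]=M_i[f_j=v]M_i^{-1}$, so $P_W[g_j=v]$ is executable for $s$-sets $W$ avoiding $i$ and $j$.

Both tables take at least $s$ values off $i$, so they have frames $W$ and $W'$ avoiding $i$. Apply Lemma A.1 to these sets, with $J=[m]\setminus i$, $u_j=(f_j,g_j)$ and target values $(t_j,t'_j)$. Multiply the result on the right by the executable relation

$$P_{W'}[f_i=t_i][g_i=t'_i]M_iP_{W'}.$$

Its factors all commute with $P_{W'}$, so the product is $P_WE_tM_iE_{t'}P_{W'}$. Thus $E_tM_iE_{t'}$ is a move. It is a restriction of $M_i$, as (S) requires.

*Case 2: those pairs take at most $s$ values.* Each table then takes exactly $s$ values off $i$, and a further value at $i$. Choose one key for each of the $s$ pairs and add $i$. This gives an $(s+1)$-set $U$ on which both tables are injective. For an $s$-set $W\subset U$, put

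$$X_W=E_tM_iP_WE_{t'}.$$

At most one member of each $\mathrm{Sym}(W)$-orbit passes $E_{t'}$. Hence $X_W$ is a partial function, and it sends $\omega$ to $\omega M_i$. Since $M_iD_{t_i}=[f_i=t_i]M_i$, Equation 5 gives $E_tP_WM_iD_{t_i}=E_tM_iP_{W\setminus i}$. Therefore

$$P_WX_WP_W=(P_WE_tP_W)(P_WM_iD_{t_i}P_W)(P_WE_{t'}P_W),$$

and $X_W$ is a move.

If $\omega'M_i$ has table $t'$, any choice of $W$ satisfies (S). Otherwise its table differs from $t'$ at some key. Choose $W\subset U$ avoiding that key. Then $X_W$ is undefined at $\omega'$.

**Memory $m-2$ suffices for $d=m-2$.** Now $s=2$, and no table of either system is constant. Since $m\ge3$, every table has at least two frames.

Call $t$ *lopsided* if all its entries are equal except at one *exceptional key*. For lopsided $t$, let $E_t$ test only the $m-1$ equal entries. A configuration passing this test has a different entry at the exceptional key, because its table is not constant. For other $t$, put $E_t=[f=t]$. In both cases, swapping the keys of a frame makes a passing configuration fail. Thus $E_tP_WE_t=E_t$.

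*Verification of (F).* Lemma A.1 covers tables with at least three values, so suppose $t$ has two. For any two-element sets $W,W'$, the relation

$$P_W\prod_{j\notin W\cap W'}[f_j=t_j]\ P_{W'}\tag{6}$$

is executable, since each tested key avoids at least one of the two sets.

If $t$ is lopsided, distinct frames meet exactly in the exceptional key, and Equation 6 is $P_WE_tP_{W'}$. Going to another frame and back gives the case $W=W'$.

Otherwise both values occur at least twice, so every frame $W$ has a disjoint frame. Going there and back with Equation 6 shows that $P_WE_tP_W$ is executable. For any other frame $W'$, choose $j\in W\setminus W'$. Equation 5 gives

$$(P_WE_tP_W)\,[f_j=t_j]P_{W'}=P_WE_tP_{W'},$$

so this relation is executable too.

*Verification of (S).* Let $t,t'$ be the tables of $\omega$ and $\omega M_i$. Choose a frame $W$ of $t$ containing $i$. For a frame $W'$ of $t'$, define the partial function

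$$X=E_tM_iD_{t_i}P_{W'}E_{t'}.$$

In a configuration passing $E_t$, the other key of $W$ has an entry different from $t_i$. Hence $E_tP_W[f_i=t_i]=E_t[f_i=t_i]$, and

$$P_WXP_{W'}=(P_WE_tP_W)(P_WM_iD_{t_i}P_{W'})(P_{W'}E_{t'}P_{W'}).$$

So $X$ is a move from $\omega$ to $\omega M_i$. If $\omega'M_i$ passes $E_{t'}$, any $W'$ satisfies (S).

Otherwise, let $t''$ be the table of $\omega'M_i$. There is at most one frame whose swap makes this configuration pass. If $t'$ is not lopsided, that frame must be the set of keys where $t''$ and $t'$ differ. If $t'$ is lopsided, $t''$ must be lopsided too, and the frame must consist of their two exceptional keys. Choosing a different frame as $W'$ makes $X$ undefined at $\omega'$.

Lemma A.2 now gives all upper bounds in Theorem 3.3. □

### A.4 Proposition 3.1: undetectable twists

Fix a transcript and hold its choices fixed. Let $\alpha_n^H(z,\sigma)$ be the probability in $H$ of producing its observations through round $n$ and ending that round in $(z,\sigma)$. Because of the shuffle, this weight depends on $\sigma$ only through the keys pinned in round $n$.

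**Lemma A.3** (Symmetry at room changes). *Suppose the observation determines the room, and $K$ is a twist of $H$ by elements of $G\le\mathrm{Sym}(A)$. Suppose that for every transcript with memory $r$, after every round $n$ that changes the room,*

$$\alpha_n^H(z,\tau\sigma)=\alpha_n^H(z,\sigma)\quad\text{for all }z,\ \sigma\text{ and }\tau\in G.\tag{7}$$

*Then $H$ and $K$ have the same transcript law under every collector with memory $r$.*

*Proof.* We show that $\alpha_n^K(z,\sigma)=\alpha_n^H(z,\tau_\ell\sigma)$, where $\ell$ is the room after round $n$. This holds initially because the wiring is uniform.

In room $\ell$, a press in $K$ with wiring $\sigma$ acts like the same press in $H$ with wiring $\tau_\ell\sigma$. Left multiplication by $\tau_\ell$ commutes with shuffles. The identity therefore holds after the next round with the same $\tau_\ell$. If the room changes, Equation 7 lets us replace $\tau_\ell$ by the permutation of the new room. Summing over configurations proves the lemma. □

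Call a vector $x$ *generic* if its coordinates are distinct. At most a $\binom m2/q$ fraction of vectors with at most $m$ coordinates are not generic. For generic $x$ and any coordinate permutation $g$,

$$x+e_a\text{ and }gx+e_{a'}\text{ have the same multiset of coordinates only if }a'=g(a).\tag{8}$$

Indeed, the change in the multiset determines which value was increased. In particular, commands do not collide at generic states of the ring system.

*Proof of Proposition 3.1.*

*Admissibility and relations.* A successor $(y,\ell')$ under $k_a$ determines $\ell=\ell'-\mathbf 1\{y=0\}$ and then $x=y-e_{\tau_\ell(a)}$. Thus $k_a$ is a permutation. Different commands increase different coordinates. Every state in room $\ell$ can reach $(0,\ell+1)$, so the graph is connected.

For observability, consider distinct states in the same room. Apply a shortest word taking the first vector to $0$, and stop as soon as either vector is $0$. Their difference is preserved up to that point, so exactly one is $0$ and the observations differ.

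The bijection $(x,\ell)\mapsto(\tau_\ell x,\ell)$ conjugates every $h_a$ to $k_a$. The command relations therefore agree.

*Equal laws.* The action $g(x,\ell,\sigma)=(gx,\ell,g\sigma)$ of $\Gamma$ preserves the start law and the observations of $H$, and commutes with presses and shuffles. Every $\alpha_n^H$ is therefore invariant under it. After a room change, the weight is supported on $x=0$.

Let $B$ be the pinned set. Given $\sigma$ and $\tau\in G$, choose $g\in\Gamma$ agreeing with $\tau$ on $\sigma(B)$. Then

$$\alpha_n^H(0,\ell,\tau\sigma)=\alpha_n^H(0,\ell,g\sigma)=\alpha_n^H(0,\ell,\sigma),$$

and Lemma A.3 applies.

*Inequivalence.* Suppose $(\varphi,\pi)$ is an equivalence, and take a generic $x$. Since $\varphi$ preserves observations, $\varphi(x,\ell)=(g_\ell x,\ell)$ for some $g_\ell\in\Gamma$. Comparing successors with Equation 8 gives $\tau_\ell\pi=g_\ell$. Room $0$ forces $\pi\in\Gamma$, and room $1$ then forces $\tau_1\in\Gamma$, a contradiction. □

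### A.5 Proposition 3.2 and the lower bounds in Theorem 3.3

*Proof of Proposition 3.2.* Let $H$ be the masked system and $K$ its twist. Put $G=\mathrm{Sym}(C)$, fixing every $b_j$.

*Admissibility and defect.* In both systems, commands in $C$ permute each room, and each $b_j$ permutes the states with a given $x$. Distinct commands give different $x$ or different $\gamma$.

Commands in $C$ lead from any state to $x=0$. There, one $b_j$ changes the room, and $b_j$ followed by $b_{j'}$ adds $(j,j')$ to $(\beta,\gamma)$. The graph is thus connected.

Given distinct states with the same observation, drive the first to $x=0$ using $C$. If their vectors differed, their multisets now differ. Otherwise their hidden counters still differ, and $b_0$ displays them. This proves observability.

The $b_j$ give $\nu$ distinct observations and preserve the multiset, whereas commands in $C$ change it. Every state therefore has at least $\nu+1=m-d$ visibly different successors. By Equation 8, collisions occur only where $x$ is not generic.

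*Inequivalence.* Suppose $(\varphi,\pi)$ is an equivalence. At $x\ne0$, only $b_j$ preserves the multiset and adds $j$ to $\gamma$. Hence $\pi\in G$. Choose the room $\ell$ in which $\tau_\ell\pi$ is odd.

Let $w$ be a word in $C$ tracing a monotone lattice path from $0$ through $x^\ast$ to $(q,\dots,q)$. Since $q\ge d+2$, a point of this path reduces modulo $q$ to a rearrangement of $x^\ast$ only if it is itself such a rearrangement. The coordinate sum increases along the path, so $x^\ast$ is the only such point.

Start $H$ at $(0,\ell-1,0,0)$ and apply $b_0wb_0$. The first command enters room $\ell$ with $\beta=0$. The word $w$ sets $\beta=1$, and the last command displays $\gamma=1$.

The image of the start state in $K$ has the same $x$, room and $\gamma$, so $b_0$ also enters room $\ell$ with $\beta=0$. The word $\pi(w)$ then meets only an odd rearrangement of $x^\ast$. The final display is $\gamma=0$, a contradiction.

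*Equal laws.* Let $G$ act simultaneously on $x$ and $\sigma$. As in Appendix A.4, each $\alpha_n^H$ is invariant under $\mathrm{Alt}(C)$. Let $\bar\alpha_n$ be its sum over $\beta$. We prove by induction that $\bar\alpha_n$ is invariant under all of $G$.

This suffices for Lemma A.3. After a room change, $x=0$ and $\beta$ equals the previously displayed $\gamma$. Invariance of $\bar\alpha_n$ is then Equation 7.

The initial weight is invariant. Whether a round changes the room does not depend on $\beta$ and is preserved by $G$. When the room does not change, the update of $(x,\ell,\gamma,\sigma)$ is independent of $\beta$ and commutes with $G$. Such rounds preserve invariance.

For a room change, we use the following fact.

(†) *If a function $F$ of the wiring is $\mathrm{Alt}(C)$-invariant and depends only on a set $B$ of at most $d$ keys, then $F(\tau\sigma)=F(\sigma)$ for all $\tau\in G$ whenever $\sigma(B)\not\subseteq C$.*

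Indeed, $\sigma(B)$ then omits at least two members of $C$, so $\tau$ agrees on $\sigma(B)$ with an even permutation of $C$.

Consider a round that changes the room, so that $x=0$ before and after it. Let $B$ be the previously pinned set, empty in the first round. Let $i$ be the pressed key, $\gamma'$ the new display and $B'$ the newly pinned set. Suppress the coordinates fixed by the transcript, and write $\alpha(\beta,\sigma)$ for the weight before the round. After the press, the weight of $\sigma$ is

$$\lambda(\sigma)=\begin{cases}\alpha(\gamma'-j,\sigma),&\sigma(i)=b_j,\\0,&\sigma(i)\in C.\end{cases}$$

The final weight $\lambda'(\sigma)$ averages $\lambda$ over wirings that agree with $\sigma$ on $B'$. We must show that $\lambda'(\tau\sigma)=\lambda'(\sigma)$.

By (†) applied to $\lambda'$, we may assume $\sigma(B')\subseteq C$. The sets of wirings averaged in $\lambda'(\sigma)$ and $\lambda'(\tau\sigma)$ are then closed under the cyclic shifts $b_j\mapsto b_{j+1}$ that fix $C$. We may therefore replace $\lambda$ by its average $\tilde\lambda$ over these shifts. It remains to show that $\tilde\lambda$ is $G$-invariant. We split the wirings $\rho$ into two sets, each preserved by $G$ and by the shifts.

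- If $\rho(B)\not\subseteq C$, apply (†) to each $\alpha(\beta,\cdot)$. Since $G$ fixes every $b_j$, the function $\lambda$ is $G$-invariant on this set. So is $\tilde\lambda$, because the shifts commute with $G$.
- If $\rho(B)\subseteq C$, the shifts do not change $\rho$ on $B$. Therefore
$$\tilde\lambda(\rho)=\frac{\mathbf 1\{\rho(i)\notin C\}}{\nu}\sum_\beta\alpha(\beta,\rho),$$
which is $G$-invariant by the induction hypothesis.

This completes the induction. □

*Lower bounds in Theorem 3.3.* There are four cases.

- For $d=0$, use Proposition 3.1 with trivial $\Gamma$, $G=\mathrm{Sym}(A)$ and $r=0$. The systems are fully observed, so $M(m,0)\ge1$.
- For $1\le d\le m-3$, Proposition 3.2 gives $M(m,d)\ge d+1$.
- For $d=m-2$, inclusion of classes gives $M(m,m-2)\ge M(m,m-3)\ge m-2$.
- For $d=m-1$, use Proposition 3.1 with $\Gamma=\mathrm{Alt}(A)$, $G=\mathrm{Sym}(A)$ and $r=m-2$.

Each pair consists of a system and a twist. Taking $q$ large enough that $\binom m2/q\le\eta$ gives the claimed collision fraction. □

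### A.6 Theorem 4.1: nearly total error

We use a standard consequence of Hoeffding's lemma (Hoeffding, 1963). Suppose each of $Y_1,\dots,Y_Q$ is an average of $n$ independent $[0,1]$-valued variables and has mean at most $\mu$. Then, with arbitrary dependence between the $Y_j$,

$$\mathbb E\max_jY_j\le\mu+\sqrt{\frac{\ln Q}{2n}}.\tag{9}$$

*Proof.* Choose a prime $p\ge4/\varepsilon$. Let $A=[n]\times\mathbb F_p$, so $m=np$. The group $G=\mathbb F_p^n$ acts on $A$ by translating each of the $n$ blocks separately.

*Step 1: a small group that agrees locally with $G$.* Choose $\delta\in(0,1)$ with $\delta\ln(ep/\delta)\le\varepsilon^2/16$. Put $c=\delta/p$ and $r=\lfloor cm\rfloor=\lfloor\delta n\rfloor$, and take $n$ large enough that $r\ge1$.

Following Varshamov (1957), choose $n$ columns in $\mathbb F_p^D$ greedily, each outside the span of any $r-1$ earlier columns. At each step, the number of excluded vectors is at most

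$$\sum_{j<r}\binom nj(p-1)^j\le(enp/r)^r.$$

The least $D$ with $p^D>(enp/r)^r$ therefore suffices. Let $\Gamma\le G$ be the row space of the resulting matrix. Any $r$ columns are independent, so $\Gamma$ projects onto any $r$ coordinates. Since $r$ commands meet at most $r$ blocks, the hypothesis of Proposition 3.1 holds. For large $n$,

$$\ln|\Gamma|\le\ln p+\delta n\ln(ep/\delta)\le\varepsilon^2n/8.$$

*Step 2: the family.* Take all twists of the ring system by elements of $G$. They share their states, observation map, valid edges and relations. A uniform member has independent uniform $\tau_\ell$. By Proposition 3.1, applied to each episode in turn, the learner's data are independent of these permutations. We may therefore condition on its output $\widehat K$.

*Step 3: accuracy in one room.* Fix $\pi$ and a state $(x,\ell)$. The possible values of $\varphi(x,\ell)$ are $(gx,\ell)$ with $g\in\Gamma$. Let $Y_g$ be the fraction of commands $a$ satisfying

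$$o\big(\widehat k_{\pi(a)}(gx,\ell)\big)=o\big(h_{\tau_\ell(a)}(x,\ell)\big).$$

If $x$ is generic, then for each $a$ at most one value of $\tau_\ell(a)$ satisfies this equation. Grouping commands by block writes $Y_g$ as an average of $n$ independent $[0,1]$-valued variables, each with mean at most $1/p$. Equation 9 gives $\mathbb E\max_gY_g\le\varepsilon/2$.

Let $Z_{\pi,\ell}$ be the average of $\max_gY_g$ over $x$. Choose $q$ with $\binom m2/q\le\varepsilon/4$. This bounds the collision fraction and gives $\mathbb EZ_{\pi,\ell}\le3\varepsilon/4$.

*Step 4: the best global matching.* The map $\varphi$ can be optimized separately at each state, so

$$1-\varepsilon_{\mathrm{match}}(K,\widehat K)=\max_\pi\frac1L\sum_\ell Z_{\pi,\ell}.$$

For fixed $\pi$, the summands are independent because $Z_{\pi,\ell}$ depends only on $\tau_\ell$. By Equation 9, the expectation is at most

$$\frac{3\varepsilon}4+\sqrt{\frac{\ln(m!)}{2L}}.$$

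Taking $L\ge8\ln(m!)/\varepsilon^2$ makes this at most $\varepsilon$. □
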